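# Data Fission with an Unknown Error Distribution – Sharp Results in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Data fission (Leiner et al. 2025) turns one response vector $Y$ into two, $f(Y)$ and $g(Y)$. The analyst explores $f(Y)$ freely and then uses $g(Y)$ for inference on whatever was found. For Gaussian errors with known variance, this costs a constant factor in interval length, whatever the dimension and the selection rule (Rasines and Young 2023).

Can this property be kept when the error distribution is unknown? We answer the question for fixed-design regression. Let $X\in\mathbb R^{n\times p}$ be fixed, let $H$ be the projection onto its column span, and let

$$Y=\mu+\epsilon\in\mathbb R^n,\qquad \epsilon_1,\dots,\epsilon_n\overset{\rm iid}{\sim}F,\qquad \mathbb E[\epsilon_i]=0, \tag{1}$$

with $F$ unknown. Our main idea is to change the added noise. Let $q$ be a *band-limited* density, meaning that its characteristic function $\hat q$ vanishes outside $[-1,1]$. For a distribution $G$ with characteristic function $\phi_G$, let $\chi_G=\log\phi_G$ be the continuous branch with $\chi_G(0)=0$. Given $\tau>0$, define

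$$(Th)(z)=\frac1{2\pi q(z)}\int_{-1}^1e^{-\mathrm iuz}\,\hat q(u)\,h(u/\tau)\,du,$$

$$\psi_G=T(-\mathrm i\chi_G'),\qquad v_G=\psi_G^2+T\{(\chi_G')^2-\chi_G''\}. \tag{2}$$

Both $\psi_G$ and $v_G$ are real-valued. The procedure takes $\tau$ and a margin $\omega\ge0$ as inputs.

- Step 1. Sample $Z_1,\dots,Z_n\overset{\rm iid}\sim q$ and release $f(Y)=Y+\tau Z$.
- Step 2. Choose a unit vector $\eta\in\mathbb R^n$ by any rule based on $f(Y)$.
- Step 3. Compute an estimate $\hat F$ of $F$ from $Y$.
- Step 4. Set $g(Y)_i=Y_i-\psi_{\hat F}(Z_i)$ and $\hat s^2=\max\{\sum_i\eta_i^2v_{\hat F}(Z_i),0\}$.
- Step 5. Report $\mathrm{CI}=[\eta^Tg(Y)\pm(z_{1-\alpha/2}\,\hat s+\omega)]$ for $\eta^T\mu$.

For a coefficient in a selected model $M$, one takes $\eta$ proportional to $X_M(X_M^TX_M)^{-1}e_j$. If $q$ and $G$ are Gaussian and the integral runs over $\mathbb R$, then (2) reduces to ordinary Gaussian fission. Our target is coverage for every selection rule, with both the noise level and the interval length bounded as $n$ and $p$ grow.

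The closest earlier result is that of Lei (2025), who proves that Gaussian fission is asymptotically valid in model (1). He assumes that selection depends on $X^Tf(Y)$ only, that the errors are continuous with a spectral gap, and that the design satisfies a condition which forces $p=o(\sqrt n)$. His results for larger $p$ restrict the selection events. Tian and Taylor (2018) and Rasines and Young (2023) give selective central limit theorems under conditions on the selection event. Perry, Panigrahi, and Witten (2026) treat penalized M-estimators with $p$ fixed. Exact thinning needs a parametric family (Neufeld et al. 2024). Stability and leakage bounds need the noise or the length to grow with the complexity of the selection (Zrnic and Jordan 2023; Banerjee 2026). Sample splitting cannot leave two full-rank subsamples if $p>n/2$ or if some row has leverage one.

We prove the following, for errors that have ten moments and may be discrete.

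1. The procedure gives finite-sample valid intervals of bounded length for every selection rule. This holds for **every** design with $p/n\le\gamma<1/2$, and for sub-Gaussian random designs with $p/n\le\gamma<1$ (Corollary 2.1 and Examples 1 and 2).
2. On these designs the margin $\omega$ can tend to zero if no single observation dominates $\eta$ and either $o(n)$ variables are selected or $\tau\to\infty$ at any rate. Coverage then holds conditionally on $f(Y)$.
3. The threshold $1/2$ is sharp. For $p/n\ge\gamma>1/2$, there is a design on which every release of bounded mean squared error, additive or not, forces intervals of length of order $\sqrt n$ (Theorem 2.3).
4. Band-limited noise is necessary. No other fixed additive noise law works for all designs and all error laws under a variance bound, and our bandwidth condition is sharp (Theorem 2.4).

Several ingredients have precedents. The multiplier $\chi_F'$ appears in extensions of the Stein and Tweedie identities (Averkamp and Houdré 2006; Raphan and Simoncelli 2011). Band-limited kernels are standard in deconvolution (Stefanski and Carroll 1990). Monroy, Bacca, and Tachella (2026) learn a recorruption for unknown noise in image denoising. Residuals misrepresent $F$ in high dimension (Mammen 1996), which led El Karoui and Purdom (2018) to deconvolve them. Belomestny (2003) studies the recovery of a law from a linear form in iid copies.

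Appendix A contains the main proofs, and Appendix B verifies the examples.

## 2. Main Results

We begin with the conditions on the errors and on the added noise.

**Assumption 2.1.** For known $b,B>0$ and $\kappa\in(0,1)$, both $F$ and $\hat F$ belong to

$$\mathcal F=\Big\{G:\ \int x\,dG=0,\ \ \int x^{10}\,dG\le B,\ \ \inf_{|t|\le b}|\phi_G(t)|\ge\kappa\Big\}.$$

The last condition does not restrict the shape of $F$. If $\mathrm{var}(\epsilon_i)\le\sigma_+^2$, it holds for every $b<\pi/(2\sigma_+)$ with $\kappa=\cos(b\sigma_+)$; see Appendix B.1. If $\phi_F$ has no zeros, as for every infinitely divisible law, it holds for every $b$ with some $\kappa$.

**Assumption 2.2.** The density $q$ is continuous, symmetric and band-limited, the function $q(z)(1+|z|)^4$ is bounded away from zero and infinity, and $\tau\ge1/b$.

One choice, with variance 13, is

$$q(z)=\frac{q_0(z-1)+q_0(z+1)}2,\qquad q_0(z)=\frac3{8\pi}\Big(\frac{\sin(z/4)}{z/4}\Big)^4. \tag{3}$$

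Thus added noise with standard deviation $2.3\,\sigma_+$ suffices whatever the shape of $F$.

Below, $c$ and $C$ are positive constants that depend only on $(q,b,B,\kappa)$ and on constants named in the statement at hand. They do not depend on $n$, $p$, $\tau$, $\mu$ or the selection rule.

Independence of $f(Y)$ and $g(Y)$ is replaced by two exact identities.

**Lemma 2.1.** Let $W_i=\epsilon_i+\tau Z_i$ and $e_i=\epsilon_i-\psi_F(Z_i)$. Under Assumptions 2.1 and 2.2,

$$\mathbb E[e_i\mid W_i]=0,\qquad \mathbb E[e_i^2\mid W_i]=\mathbb E[v_F(Z_i)\mid W_i].$$

Moreover, $\mathbb E[|e_i|^3\mid W_i]\le C$.

Given $f(Y)=\mu+W$, the vector $\eta$ is fixed and the $e_i$ are independent and centered. A one-dimensional central limit theorem therefore takes the place of the $p$-dimensional Gaussian approximation in Lei (2025). The price is that $\psi_F$ must be estimated. Band-limiting makes this a low-frequency problem, because $\psi_F$ depends on $F$ only through $\chi_F$ on $[-b,b]$.

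### 2.1. Coverage for General Selection Rules

We measure estimation error in the Sobolev norm

$$\|h\|_*^2=\sum_{j=0}^4|h^{(j)}(0)|^2+\int_{-b}^b|h^{(5)}(t)|^2\,dt,$$

and write $\rho_n=\mathbb E\|\chi_{\hat F}-\chi_F\|_*$.

**Assumption 2.3.** The unit vector $\eta$ is a measurable function of $f(Y)$ and of randomness independent of $(Y,Z)$. It lies in a fixed union of $N$ subspaces of dimension at most $k$. We set $d=k+\log N$.

The second sentence only defines $d$, since $d=n$ is always allowed. If $\eta\in\mathrm{span}(X)$, we may take $d=p$. If $\eta\in\mathrm{span}(X_M)$ with $|M|\le k$, we may take $d\le 2k\log(ep/k)$.

Let $\Pi=\mathbb P(\eta^T\mu\in\mathrm{CI}\mid f(Y),\eta)$ denote the conditional coverage.

**Theorem 2.1.** Suppose Assumptions 2.1–2.3 hold, let $\mu\in\mathbb R^n$ be arbitrary, and put

$$r_n=(\mathbb E\|\eta\|_\infty)^{1/3}+\rho_n^{1/4}+\sqrt d\,\rho_n/\tau .$$

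Then $\hat s\le C$. On an extended probability space there is $\xi\sim N(0,1)$, independent of $(f(Y),\eta)$, such that

$$\mathbb E\big|\eta^T(g(Y)-\mu)-\hat s\,\xi\big|\le Cr_n. \tag{4}$$

Consequently, for $\omega>0$,

$$\mathbb E(1-\alpha-\Pi)_+\le Cr_n/\omega. \tag{5}$$

Suppose in addition that $F$ is fixed and nondegenerate, and that either its support is unbounded or $\tau$ exceeds a constant depending on $F$. If $r_n\to0$ and $\omega=0$, then $\Pi\to1-\alpha$ in probability.

**Remark 2.1.** The last term of $r_n$ can be replaced by a data-driven margin. The quantity

$$S(\eta)=\sup\Big\{\Big|\sum_i\eta_i\,(Th')(Z_i)\Big|:\ \|h\|_*\le1,\ h'(0)=0\Big\} \tag{6}$$

is observable. Suppose $\mathbb P(\|\chi_{\hat F}-\chi_F\|_*>\bar\rho)\le\alpha'$, and take $\omega=\omega_0+\bar\rho S(\eta)$. By (A.2) below, the coverage is then at least

$$1-\alpha-\alpha'-C\{(\mathbb E\|\eta\|_\infty)^{1/3}+\rho_n^{1/4}\}/\omega_0 .$$

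**Remark 2.2.** Little is lost if the errors happen to be $N(0,\sigma^2)$. With the density (3) and added-noise variance $\nu=13\tau^2$, we have $\mathrm{var}(e_i)\le\sigma^2(1+1.3\,\sigma^2/\nu)$. Gaussian fission with the same added variance gives $\sigma^2(1+\sigma^2/\nu)$. See Appendix B.1.

### 2.2. Results for Linear Models in Proportional Dimension

To handle $d$ of order $n$, Theorem 2.1 requires $\rho_n=O(n^{-1/2})$. When $p$ is proportional to $n$, the empirical distribution of the residuals is in general not even consistent. We show that the parametric rate is nevertheless attainable. Define

$$\Gamma(X)=\frac1n\sum_{i=1}^n(\Gamma_i)_+,\qquad \Gamma_i=(1-H_{ii})^3-\sum_{j\ne i}|H_{ij}|^3 .$$

**Assumption 2.4.** $\mu\in\mathrm{span}(X)$ and $\Gamma(X)\ge2\delta$ for a constant $\delta>0$.

Let $\mathcal I=\{i:\Gamma_i\ge\delta\}$ and $m=|\mathcal I|$. For $i\in\mathcal I$, the leave-one-out residual is

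$$R_i=\sum_ja_{ij}Y_j=\sum_ja_{ij}\epsilon_j,\qquad a_{ij}=\frac{(I-H)_{ij}}{1-H_{ii}} .$$

Its characteristic function is $\prod_j\phi_F(a_{ij}t)$, and $|a_{ij}|\le 1$. We therefore estimate $F$ by

$$\hat F\in\arg\min_{G\in\mathcal F}\|U_G-1\|_*,\qquad U_G(t)=\frac1m\sum_{i\in\mathcal I}\frac{e^{\mathrm itR_i}}{\prod_j\phi_G(a_{ij}t)} . \tag{7}$$

A measurable minimizer exists because $\mathcal F$ is weakly compact and the objective is continuous.

**Theorem 2.2.** Under Assumptions 2.1 and 2.4, the estimator (7) satisfies $\rho_n\le C/\sqrt n$.

Combining the two theorems gives our main positive result.

**Corollary 2.1.** Suppose Assumptions 2.1–2.4 hold and $\hat F$ is given by (7).

(a) For every $n$ and every selection rule, $\mathbb E|\eta^T(g(Y)-\mu)|\le C$. With $\omega=C/\alpha$, the interval has coverage at least $1-\alpha$, and its length is bounded uniformly in $n$, $p$ and the rule.

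(b) If $\mathbb E\|\eta\|_\infty\to0$ and $d=o(n\tau^2)$, then $r_n\to0$. Hence $\Pi\ge1-\alpha-o_{\mathbb P}(1)$ whenever $\omega/r_n\to\infty$. Under the additional conditions of Theorem 2.1, $\omega=0$ gives $\Pi\to1-\alpha$ in probability.

A condition on $\|\eta\|_\infty$ is needed for a normal limit even without selection. It holds automatically if $\eta\in\mathrm{span}(X)$ and $\max_iH_{ii}\to0$.

**Example 1 (arbitrary designs).** Every $X$ satisfies

$$\Gamma(X)\ge\frac14\Big(1-\frac{2p}n\Big). \tag{8}$$

Corollary 2.1 thus applies to all designs with $p/n\le\gamma<1/2$, including those with many rows of leverage one.

**Example 2 (random designs).** Suppose $X$ has iid sub-Gaussian entries with mean zero and variance one, up to right multiplication by an invertible matrix. If $p/n\le\gamma<1$, then

$$\Gamma(X)\ge(1-\gamma)^3-O_{\mathbb P}(n^{-1/2}). \tag{9}$$

For iid sub-Gaussian designs, the guarantee of Lei (2025) for Gaussian noise covers $p=o(\sqrt{n/\log n})$.

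Theorem 2.1 also applies when $p\gg n$ or the mean is misspecified, given a suitable estimator.

**Proposition 2.1.** Suppose $F\in\mathcal F$ is supported in a known interval $[-B_0,B_0]$. Let $\mathcal M\subset\mathbb R^n$ be a union of $N_0$ subspaces of dimension at most $k_0$, each containing the constant vectors. There is an estimator $\hat F\in\mathcal F$ such that, for all $\mu\in\mathbb R^n$,

$$\rho_n\le C\Big\{\frac1{\sqrt n}+\frac{k_0+\log N_0+\mathrm{dist}^2(\mu,\mathcal M)}n\Big\}.$$

For bounded errors, the conclusions of Corollary 2.1 therefore hold for any design if $\mu$ is within squared distance $O(\sqrt n)$ of a $k_0$-sparse linear model with $k_0\log p=O(\sqrt n)$.

### 2.3. Lower Bounds

We first show that the constant $1/2$ in Example 1 cannot be improved by any method. Let $U$ be arbitrary external randomness. The release $f=f(Y,U)\in\mathbb R^n$ and the interval $J=J(Y,U)$ may be any measurable functions, and they may be tailored to the selection rule.

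For $n/2<p\le n$, let $X_{n,p}$ be the one-way layout with $n-p$ cells of size two and $2p-n$ cells of size one.

**Theorem 2.3.** Let $\alpha<1/2$. Let $F$ be bounded and centered with nonzero third moment, and let $\check F$ be its reflection about zero. There are $c,C>0$, depending only on $F$ and $\alpha$, with the following property.

Let $K\ge1$, $2p-n\ge CK^2$ and $X=X_{n,p}$. There is a rule $\eta=\eta(X^Tf)\in\mathrm{span}(X)$, with $\|\eta\|=1$ and $\|\eta\|_\infty\le3/\sqrt{2p-n}$, for which the two conditions

- $\mathbb E_{\mu,F}(f_i-\mu_i)^2\le K$ for all $i$ and all $\mu\in\mathrm{span}(X)$,
- $\mathbb P_{\mu,G}(\eta^T\mu\in J)\ge1-\alpha$ for all $\mu\in\mathrm{span}(X)$ and $G\in\{F,\check F\}$,

together imply

$$\sup_{\mu\in\mathrm{span}(X)}\mathbb E_{\mu,F}|J|\ge\frac{c\sqrt{2p-n}}K .$$

After rescaling, both laws belong to $\mathcal F$. For bounded $K$ and $p/n\ge\gamma>1/2$, the bound has the order $\sqrt p$ of the Scheffé interval, which uses no randomization. The obstruction is the unknown skewness. If $F$ is known to be Gaussian, the usual variance estimate gives $\rho_n\le C/\sqrt{n-p}$. Theorem 2.1 then yields bounded intervals on the same design whenever $p/n$ stays below one.

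Next we show that the choice of noise is forced.

**Theorem 2.4.** Let $\alpha<1/2$ and $f=Y+Z$, where the $Z_i$ are iid from a fixed law $Q$ and independent of $Y$. Suppose $\phi_Q(t)\neq0$ for some $t>0$. Let $F$ be the known uniform law on $\{\pm\pi/(2t)\}$, and let $X=(I_p,0)^T$ with any $n\ge p$.

There is a rule $\eta(X^Tf)\in\mathrm{span}(X)$, with $\|\eta\|=1$ and $\|\eta\|_\infty\le3/\sqrt p$, such that every interval with coverage $1-\alpha$ for all $\mu\in\mathrm{span}(X)$ satisfies $\sup_\mu\mathbb E_\mu|J|\ge c\sqrt p$ for all large $p$. Here $c>0$ depends only on $Q$, $t$ and $\alpha$.

These two-point errors have variance at most $\sigma_+^2$ exactly when $t\ge\pi/(2\sigma_+)$. A noise law that works for all designs and all such errors must therefore have $\phi_Q(t)=0$ for $|t|\ge\pi/(2\sigma_+)$. Assumptions 2.1 and 2.2 permit every smaller bandwidth. In particular, no correction at the inference stage makes Gaussian noise of fixed variance work on all designs.

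Some questions remain open. We do not treat the boundary $p/n\to1/2$. When $\tau$ is fixed and $d$ is of order $n$, our intervals are valid and bounded but conservative. We also make no claim about computing (7) efficiently.

## Appendix A. Technical Proofs

### A.1. Two Lemmas

Write $|h|_j$ for the norm of the Sobolev space $H^j[-b,b]$. The norm $\|\cdot\|_*$ is equivalent to $|\cdot|_5$, and $|h\tilde h|_j\le C|h|_j|\tilde h|_j$ for $1\le j\le 10$. For $G\in\mathcal F$ we have $\chi_G(0)=\chi_G'(0)=0$, and the first ten derivatives of $\chi_G$ are bounded by $C$ on $[-b,b]$.

**Lemma A.1.** For $h\in H^4[-b,b]$, we have $\|Th\|_\infty\le C|h|_4$. If $h(0)=0$, then $\|Th\|_\infty\le C|h|_4/\tau$. Moreover,

$$\mathbb E\big[(Th)(Z_1)e^{\mathrm it\tau Z_1}\big]=\hat q(\tau t)h(t), \tag{A.1}$$

where the right side is read as zero for $|t|>1/\tau$.

*Proof.* Since $1/\tau\le b$, the function $u\mapsto h(u/\tau)$ has $H^4[-1,1]$ norm at most $C|h|_4$. Each of its first four derivatives has $L^2$ norm at most $C|h|_4/\tau$, and so does the function itself if $h(0)=0$.

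Extend it to $\tilde h\in H^4(\mathbb R)$, supported in $[-2,2]$ and with comparable norm. Let $\ell(z)=(2\pi)^{-1}\int e^{-\mathrm iuz}\tilde h(u)\,du$. Four integrations by parts give $|\ell(z)|\le C\|\tilde h\|_{H^4}(1+|z|)^{-4}$.

The convolution $q*\ell$ has Fourier transform $\hat q\tilde h$, so it equals $q\,Th$. This proves (A.1). Finally,

$$\int(1+|z-y|)^{-4}(1+|y|)^{-4}dy\le C(1+|z|)^{-4}\le Cq(z),$$

which gives both bounds. ∎

**Lemma A.2.** Let $K_1,\dots,K_n$ be independent centered elements of a separable Hilbert space, with $\|K_i\|\le1$. Let $\mathcal V$ be the set of unit vectors in a union of $N$ subspaces of $\mathbb R^n$ of dimension at most $k$. Then

$$\mathbb E\sup_{\eta\in\mathcal V}\Big\|\sum_i\eta_iK_i\Big\|^2\le C(k+\log N).$$

*Proof.* For fixed $\eta$, the norm has mean at most one. By the bounded differences inequality, it exceeds $1+u$ with probability at most $e^{-u^2/2}$. It is a seminorm in $\eta$, so its supremum is at most twice its maximum over $1/2$-nets of the $N$ spheres. These nets can be chosen with at most $5^kN$ points in total. A union bound completes the proof. ∎

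### A.2. Proof of Lemma 2.1

Drop the subscripts $i$ and $F$. For $|t|\le b$,

$$\mathbb E[\epsilon e^{\mathrm it\epsilon}]=-\mathrm i\chi'\phi,\qquad \mathbb E[\epsilon^2e^{\mathrm it\epsilon}]=-\{\chi''+(\chi')^2\}\phi .$$

By independence and (A.1), for $|t|\le1/\tau$,

$$\mathbb E[\epsilon e^{\mathrm itW}]=-\mathrm i\chi'(t)\phi(t)\hat q(\tau t)=\mathbb E[\psi(Z)e^{\mathrm itW}],$$

$$\mathbb E[(\epsilon^2-2\epsilon\psi(Z))e^{\mathrm itW}]=\{\chi'(t)^2-\chi''(t)\}\phi(t)\hat q(\tau t)=\mathbb E[(v-\psi^2)(Z)e^{\mathrm itW}].$$

For $|t|>1/\tau$, all four expectations vanish. An integrable $V$ with $\mathbb E[Ve^{\mathrm itW}]=0$ for all $t$ has $\mathbb E[V\mid W]=0$. This proves both identities.

Given $W=w$, the law of $\epsilon$ has $F$-density proportional to $q((w-x)/\tau)/q(w/\tau)$. By Assumption 2.2, this ratio lies between $c(1+|x|)^{-4}$ and $C(1+|x|)^4$. Its $F$-integral lies between two positive constants, so the normalized density obeys bounds of the same form. Since $\|\psi\|_\infty\le C/\tau\le Cb$, the third moment bound follows. We also obtain

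$$\mathbb E[e^2\mid W]\ge s_0^2:=c\int(|x|-C/\tau)_+^2(1+|x|)^{-4}\,dF(x).\qquad∎$$

### A.3. Proof of Theorem 2.1

Let $\mathcal G$ be generated by $f(Y)$ and the randomness of the selection rule. Given $\mathcal G$, the pairs $(\epsilon_i,Z_i)$ are independent, each with its conditional law given $W_i$. Put

$$V=\sum_i\eta_ie_i,\qquad s^2=\mathbb E[V^2\mid\mathcal G],\qquad \Delta=\chi_F-\chi_{\hat F}.$$

*Normal approximation.* A sum of independent centered variables with total variance one is within Wasserstein-1 distance of $N(0,1)$ at most the sum of their third absolute moments (Goldstein 2010). By Lemma 2.1, the conditional law of $V$ is therefore within distance

$$\min\{C\|\eta\|_\infty/s^2,\,2s\}\le C\|\eta\|_\infty^{1/3}$$

of $N(0,s^2)$. The conditional quantile coupling gives $\xi\sim N(0,1)$, independent of $\mathcal G$, with $\mathbb E|V-s\xi|\le C(\mathbb E\|\eta\|_\infty)^{1/3}$.

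*Variance estimate.* Lemma A.1 gives $\|v_G\|_\infty\le C$ on $\mathcal F$, so $\hat s\le C$. By Lemma 2.1, the sum $\sum_i\eta_i^2v_F(Z_i)$ has conditional mean $s^2$. Its conditional variance is at most $C\|\eta\|_\infty^2$. By Lemma A.1 and Sobolev interpolation,

$$\|v_{\hat F}-v_F\|_\infty\le C|\Delta|_6\le C|\Delta|_5^{1/2}|\Delta|_7^{1/2}\le C\|\Delta\|_*^{1/2}.$$

Hence $\mathbb E(\hat s-s)^2\le\mathbb E|\hat s^2-s^2|\le C(\mathbb E\|\eta\|_\infty+\rho_n^{1/2})$.

*Plug-in error.* Since $\Delta'(0)=0$, definition (6) gives $|\eta^T(g(Y)-\mu)-V|\le S(\eta)\|\Delta\|_*$. Let $\mathcal R=|V-s\xi|+|\hat s-s||\xi|$. The preceding bounds and the Cauchy–Schwarz inequality yield

$$|\eta^T(g(Y)-\mu)-\hat s\xi|\le\mathcal R+S(\eta)\|\Delta\|_*,\qquad \mathbb E\mathcal R\le C\{(\mathbb E\|\eta\|_\infty)^{1/3}+\rho_n^{1/4}\}. \tag{A.2}$$

On the Hilbert space $\{h\in H^5:h'(0)=0\}$, the functional $h\mapsto(Th')(Z_i)$ has norm at most $C/\tau$. It has mean zero, by (A.1) at $t=0$. Let $\bar S$ be the supremum of $S$ over the unit vectors allowed by Assumption 2.3. Lemma A.2 gives $\mathbb E\bar S\le C\sqrt d/\tau$. Since $\bar S$ depends only on $Z$ and $\Delta$ only on $Y$,

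$$\mathbb E[S(\eta)\|\Delta\|_*]\le C\sqrt d\,\rho_n/\tau .$$

This proves (4).

*Coverage.* The interval covers if $|\xi|\le z_{1-\alpha/2}$ and the left side of the first inequality in (A.2) is at most $\omega$. Markov's inequality, applied conditionally, gives (5).

Under the additional conditions, $s\ge s_0$ is bounded away from zero by Appendix A.2. If $r_n\to0$, then $\hat s$ is bounded away from zero with probability tending to one, and $\eta^T(g(Y)-\mu)/\hat s-\xi\to0$ in probability. The coverage event then differs from $\{|\xi|\le z_{1-\alpha/2}\}$ by an event of vanishing probability. Since $\xi$ is independent of $\mathcal G$, the last claim follows. ∎

### A.4. Proof of Theorem 2.2

Sums over $i$ range over $\mathcal I$. Since $\Gamma_i\le1$, we have $m\ge\delta n$. The matrix $A=(a_{ij})$ satisfies

$$a_{ii}=1,\qquad \sum_{j\ne i}|a_{ij}|^3\le1-\delta,\qquad \|A\|_{\rm op}\le\delta^{-1/3}. \tag{A.3}$$

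In particular, its rows and columns have bounded Euclidean norm.

*Step 1: inverting the mixing of the errors.* For $|a|\le1$, write $h_a(t)=h(at)$. Then

$$\|h_a\|_*^2=\sum_{j=0}^4a^{2j}|h^{(j)}(0)|^2+|a|^9\int_{-|a|b}^{|a|b}|h^{(5)}|^2\le\|h\|_*^2. \tag{A.4}$$

Define $L_ih(t)=\sum_jh(a_{ij}t)$ and $\bar L=m^{-1}\sum_iL_i$.

Suppose $h(0)=h'(0)=0$. Decompose $h=\beta t^2+\tilde h$ with $\tilde h''(0)=0$. The two parts are orthogonal, and $\bar L$ preserves this decomposition. It multiplies $t^2$ by a factor of at least one. By (A.4), $\|\tilde h_a\|_*\le|a|^3\|\tilde h\|_*$, so (A.3) gives $\|\bar L\tilde h-\tilde h\|_*\le(1-\delta)\|\tilde h\|_*$. Also $\|h_a\|_*\le a^2\|h\|_*$. Therefore

$$\|\bar Lh\|_*\ge\delta\|h\|_*,\qquad \|L_ih\|_*\le C\|h\|_*. \tag{A.5}$$

*Step 2: a variance bound for dependent residuals.* Let $\zeta_i(t)=\exp\{\mathrm itR_i-L_i\chi_F(t)\}$, so that $\mathbb E\zeta_i(t)=1$. We claim that for deterministic weights $|w_i|\le C$,

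$$\mathbb E\Big\|\frac1m\sum_iw_i(\zeta_i-1)\Big\|_*^2\le\frac Cn. \tag{A.6}$$

Fix $|t|\le b$ and an order of differentiation at most five. That derivative of $w_i\zeta_i$ at $t$ equals $u_i(R_i)$, where $u_i(x)$ is $e^{\mathrm itx}$ times a polynomial of degree at most five with bounded coefficients. It suffices to prove $\mathrm{var}(\Sigma)\le Cn$ for $\Sigma=\sum_iu_i(R_i)$.

The functions $u_i,u_i',u_i''$ are bounded by $C(1+|x|)^5$. Treating $|y|\le1$ and $|y|>1$ separately gives

$$|u_i(x+y)-u_i(x)-yu_i'(x)|\le Cy^2(1+|y|)^3(1+|x|)^5,$$

$$|u_i'(x+y)-u_i'(x)|\le C|y|(1+|y|)^4(1+|x|)^5 .$$

Let $R_{ij}=R_i-a_{ij}\epsilon_j$ and $\Sigma_j=\sum_iu_i(R_{ij})$. Both are independent of $\epsilon_j$. By Rosenthal's inequality, $R_i$ and $R_{ij}$ have bounded tenth moments. Apply the two displays in turn with $x=R_{ij}$ and $y=a_{ij}\epsilon_j$. Minkowski's inequality gives

$$\|\Sigma-\Sigma_j\|_{L^2}\le C\Big\|\sum_ia_{ij}u_i'(R_{ij})\Big\|_{L^2}+C\sum_ia_{ij}^2\le C\Big\|\sum_ia_{ij}u_i'(R_i)\Big\|_{L^2}+C .$$

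By the Efron–Stein inequality,

$$\mathrm{var}(\Sigma)\le\sum_j\mathbb E|\Sigma-\Sigma_j|^2\le C\|A\|_{\rm op}^2\sum_i\mathbb E|u_i'(R_i)|^2+Cn\le Cn .$$

This proves (A.6). The same moment bounds show that $\Lambda=m^{-1}\sum_i\|\zeta_i\|_*$ satisfies $\mathbb E\Lambda^2\le C$. Note that $\Lambda\ge1$.

*Step 3: expansion.* With $\Delta=\chi_F-\chi_{\hat F}$, we have $U_{\hat F}=m^{-1}\sum_i\zeta_ie^{L_i\Delta}$. Hence

$$\bar L\Delta=(U_{\hat F}-U_F)-\frac1m\sum_i(\zeta_i-1)L_i\Delta-\frac1m\sum_i\zeta_i\big(e^{L_i\Delta}-1-L_i\Delta\big). \tag{A.7}$$

By (7), the first term on the right has norm at most $2\|U_F-1\|_*$.

In the second term $\Delta$ is random, so (A.6) does not apply directly. Put

$$k(a,t)=\frac{\Delta(at)}{a^2}=t^2\int_0^1(1-u)\Delta''(uat)\,du .$$

Since $\Delta$ has eight bounded derivatives, $k(a,\cdot)$ and $\partial_ak(a,\cdot)$ have $\|\cdot\|_*$ norm at most $C$ for $|a|\le1$. The weights $w_i(a)=\sum_ja_{ij}^2\,1\{a_{ij}\ge a\}$ are deterministic and bounded, and

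$$L_i\Delta=w_i(-1)\,k(-1,\cdot)+\int_{-1}^1w_i(a)\,\partial_ak(a,\cdot)\,da .$$

The second term in (A.7) thus has norm at most $C\{\mathcal N(-1)+\int_{-1}^1\mathcal N(a)\,da\}$, where $\mathcal N(a)=\|m^{-1}\sum_iw_i(a)(\zeta_i-1)\|_*$. By (A.6), the norms of the first two terms have a sum $\mathcal E$ with $\mathbb E\mathcal E^2\le C/n$.

*Step 4: continuation from frequency zero.* Replace $t$ by $at$ in (A.7), where $0\le a\le1$, and let $x(a)=\|\Delta_a\|_*$. Rescaling commutes with $L_i$ and does not increase norms. Since $x(a)\le C$, the algebra property and (A.5) bound the last term by $C\Lambda x(a)^2$. Thus, for a constant $C_1$,

$$x(a)\le C_1\mathcal E+C_1\Lambda\,x(a)^2,\qquad 0\le a\le1 .$$

By (A.4), $x$ is continuous and $x(0)=0$.

If $4C_1^2\Lambda\mathcal E<1$, the inequality excludes the value $x(a)=1/(2C_1\Lambda)$. Then $x(1)$ lies below this value, and hence $x(1)\le2C_1\mathcal E$. Otherwise, $x(1)\le C\le 4CC_1^2\Lambda\mathcal E$. In both cases $\|\Delta\|_*\le C\Lambda\mathcal E$. The Cauchy–Schwarz inequality completes the proof. ∎

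### A.5. Proof of Theorem 2.3

We represent the same $Y$ in two ways, with errors from $F$ and from $\check F$. Let $\ell=2p-n$ and $\kappa_3=\int x^3dF$. Take $\lambda\ge1$ and $L>0$, and let $\epsilon_i,\epsilon_i'$ be iid from $F$.

In a cell $\{i\}$ of size one, draw $G_i\sim N(0,\lambda^2)$ and set

$$\mu_i=G_i-\epsilon_i',\qquad \check\mu_i=G_i+\epsilon_i,\qquad \check\epsilon_i=-\epsilon_i'.$$

In a cell $\{i,j\}$ of size two, draw $\mu_i=\mu_j\sim N(0,L^2)$ and set

$$\check\mu_i=\check\mu_j=\mu_i+\epsilon_i+\epsilon_j,\qquad(\check\epsilon_i,\check\epsilon_j)=(-\epsilon_j,-\epsilon_i).$$

All draws are independent. Then $Y=\mu+\epsilon=\check\mu+\check\epsilon$, the vector $\mu$ is independent of $\epsilon$, and $\check\epsilon$ is iid from $\check F$. As $L\to\infty$, the law of $(\check\mu,\check\epsilon)$ is within total variation $o(1)$ of a product law.

Averaging the coverage condition shows that $J$ contains both $\eta^T\mu$ and $\eta^T\check\mu$ with probability at least $1-2\alpha-o(1)$. Hence

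$$\mathbb P\big(|J|\ge|\eta^T(\check\mu-\mu)|\big)\ge1-2\alpha-o(1). \tag{A.8}$$

Take $\eta=w/\|w\|$, where $w_i=2+\cos(f_i/\lambda)$ on cells of size one and $w_i=0$ elsewhere. Then $\sqrt\ell\le\|w\|\le3\sqrt\ell$. From now on $i$ ranges over the cells of size one. Write

$$V_i=\epsilon_i+\epsilon_i'=\check\mu_i-\mu_i,\qquad D_i=\epsilon_i-\epsilon_i',$$

so that $Y_i=G_i+D_i$. We have $\mathbb EV_i=\mathbb E[V_iD_i]=0$ and $\mathbb E[V_iD_i^2]=2\kappa_3$.

Let $\bar V_i=\mathbb E[V_i\mid Y_i]$ and $w_i^0=2+\cos(Y_i/\lambda)$. Then

$$\mathbb E[w_i^0\bar V_i]=e^{-1/2}\,\mathbb E[V_i\cos(D_i/\lambda)]=-e^{-1/2}\kappa_3\lambda^{-2}+O(\lambda^{-4}).$$

Let $\varphi_\lambda$ be the $N(0,\lambda^2)$ density. By Jensen's inequality, the density of $Y_i$ is at least $c\varphi_\lambda$. With $(V',D')$ an independent copy of $(V_i,D_i)$,

$$\mathbb E\bar V_i^2\le C\int\frac{(\mathbb E[V_i\varphi_\lambda(y-D_i)])^2}{\varphi_\lambda(y)}\,dy=C\,\mathbb E\big[V_iV'e^{D_iD'/\lambda^2}\big]\le C\lambda^{-4}.$$

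The last step holds because the constant and linear terms of the exponential contribute zero.

Now decompose

$$\sum_iw_iV_i=\sum_iw_i(V_i-\bar V_i)+\sum_i(w_i-w_i^0)\bar V_i+\sum_iw_i^0\bar V_i .$$

Given $(Y,U)$, the first sum has independent, centered and bounded terms. In the second, $\mathbb E(w_i-w_i^0)^2\le\mathbb E(f_i-Y_i)^2/\lambda^2\le CK/\lambda^2$. The third has bounded iid terms. Therefore

$$\mathbb E\Big|\frac{\lambda^2}\ell\sum_iw_iV_i+e^{-1/2}\kappa_3\Big|\le C\Big(\frac{\lambda^2}{\sqrt\ell}+\frac{\sqrt K}\lambda+\frac1{\lambda^2}\Big).$$

Choose $\lambda=C_2\sqrt K$ with $C_2$ large, and then require $\ell\ge C_3K^2$ with $C_3$ large. By Markov's inequality, $|\eta^T(\check\mu-\mu)|\ge c\sqrt\ell/K$ outside an event of probability at most $(1-2\alpha)/2$. Combining this with (A.8) for large $L$ gives $\mathbb E|J|\ge c\sqrt\ell/K$. This expectation is an average of $\mathbb E_{\mu,F}|J|$ over $\mu\in\mathrm{span}(X)$. ∎

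### A.6. Proof of Theorem 2.4

Let $a=\pi/(2t)$. For $i\le p$, draw $\mu_i$ independently and uniformly from $\{4a,8a,\dots,4La\}$, and set $\check\mu_i=\mu_i+2\epsilon_i$ and $\check\epsilon_i=-\epsilon_i$. Leave the other coordinates unchanged. The two conditional laws of $\check\mu_i$ given $\check\epsilon_i$ are at total variation distance $1/L$. Hence (A.8) holds as $L\to\infty$.

Let $\vartheta=\arg\phi_Q(t)$. Take $\eta=w/\|w\|$, with $w_i=2+\sin(tf_i-\vartheta)$ for $i\le p$ and $w_i=0$ otherwise. Since $t\mu_i\in2\pi\mathbb Z$ and $t\epsilon_i=\pm\pi/2$,

$$w_i\epsilon_i=2\epsilon_i+a\cos(tZ_i-\vartheta).$$

These variables are iid with mean $a|\phi_Q(t)|>0$, and their law does not depend on $L$. Since $\|w\|\le3\sqrt p$, the law of large numbers gives $\eta^T(\check\mu-\mu)\ge a|\phi_Q(t)|\sqrt p/2$ with probability tending to one. The claim follows from (A.8). ∎

## Appendix B. Auxiliary Results

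### B.1. Assumptions 2.1 and 2.2

The function $u\mapsto\cos\sqrt{\min(u,\pi^2)}$ is convex and nonincreasing on $[0,\infty)$, and it lies below $\cos\sqrt u$. Jensen's inequality gives $|\phi_F(t)|\ge\mathbb E\cos(t\epsilon_1)\ge\cos(t\sigma_+)$ for $|t|\sigma_+\le\pi/2$.

The density $q_0$ in (3) is proportional to the square of the Fourier transform of the triangle $w(u)=(1-2|u|)_+$, so it is band-limited. By Plancherel's identity, its variance is $\int (w')^2/\int w^2=12$ and its Fisher information is $4\int u^2w^2/\int w^2=1/10$.

The periodic function $\sin^4((z-1)/4)+\sin^4((z+1)/4)$ has no zeros, so $q$ satisfies Assumption 2.2. By convexity, its Fisher information is at most $1/10$. For $F=N(0,\sigma^2)$, we have $\psi_F=-(\sigma^2/\tau)q'/q$. Hence $\mathrm{var}(e_i)\le\sigma^2+\sigma^4/(10\tau^2)$, as claimed in Remark 2.2.

### B.2. Examples 1 and 2

Write $h=H_{ii}$, so that $\sum_{j\ne i}H_{ij}^2=h(1-h)$. If $h\le1/2$, then $|H_{ij}|\le1-h$ for $j\neq i$, and

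$$\Gamma_i\ge(1-h)^3-h(1-h)^2\ge(1-2h)/4 .$$

Thus $(\Gamma_i)_+\ge(1-2H_{ii})/4$ for every $i$. Averaging and using $\mathrm{tr}(H)\le p$ gives (8).

For (9), we may assume that $X$ has iid entries. Fix $i\ne j$, and let $\Omega$ be the Gram matrix of $X$ without the rows $x_i$ and $x_j$. By Rudelson and Vershynin (2009, Theorem 1.1), $\lambda_{\min}(\Omega)\ge cn$ with probability at least $1-Ce^{-cn}$. Here the constants depend on $\gamma$ and the sub-Gaussian norm.

On this event, the Woodbury identity shows that the $\{i,j\}$ block of $H$ is $I-(I+P)^{-1}$, where $P=(x_k^T\Omega^{-1}x_l)_{k,l\in\{i,j\}}$. Since $\det(I+P)\ge1$, we have $|H_{ij}|\le|x_i^T\Omega^{-1}x_j|$. Given $\Omega$, the fourth moment of the right side is at most $C\|\Omega^{-1}\|_{\rm F}^4\le C/n^2$.

Therefore $\mathbb E\sum_{i\ne j}H_{ij}^4\le C$. Since $\sum_{i,j}H_{ij}^2\le p$, the Cauchy–Schwarz inequality gives $\sum_{i\ne j}|H_{ij}|^3=O_{\mathbb P}(\sqrt n)$. Finally, $n^{-1}\sum_i(1-H_{ii})^3\ge(1-\gamma)^3$ by Jensen's inequality.

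### B.3. Proof of Proposition 2.1

Let $\hat\mu$ and $\mu^*$ be points of $\mathcal M$ closest to $Y$ and $\mu$, respectively. Put $\nu=\mu-\hat\mu$, $r=\|\mu-\mu^*\|$ and $d_0=k_0+\log N_0$. Enlarge each subspace of $\mathcal M$ by $\mu$ and $\mu^*$, and let $\mathcal V$ be the set of unit vectors in the resulting union.

Let $Q_1=\sup_{u\in\mathcal V}|u^T\epsilon|$. The inequality $\|Y-\hat\mu\|\le\|Y-\mu^*\|$ gives $\|\nu\|^2-r^2\le2Q_1(\|\nu\|+r)$. Thus $\|\nu\|\le r+2Q_1$, and Lemma A.2 yields $\mathbb E\|\nu\|^2\le C(r^2+d_0)$. The residual $Y-\hat\mu=\epsilon+\nu$ sums to zero, so $\bar\nu=-\bar\epsilon$.

Let $\theta$ be smooth and compactly supported, with $\theta(x)=x$ on $[-B_0,B_0]$. The map $x\mapsto\Xi(x)=(t\mapsto e^{\mathrm it\theta(x)})$ into $H^5[-b,b]$ is bounded and has two bounded derivatives. Set $\hat\phi=n^{-1}\sum_i\Xi(Y_i-\hat\mu_i)$. Taylor's theorem gives

$$\hat\phi-\phi_F=\frac1n\sum_i\{\Xi(\epsilon_i)-\phi_F\}-\bar\epsilon\,\mathbb E\Xi'(\epsilon_1)+\frac1n\sum_i\nu_i\{\Xi'(\epsilon_i)-\mathbb E\Xi'(\epsilon_1)\}+O\Big(\frac{\|\nu\|^2}n\Big).$$

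The first two terms have expected norm at most $C/\sqrt n$. The third has norm at most $\|\nu\|Q_2/n$, where $\mathbb EQ_2^2\le Cd_0$ by Lemma A.2. Hence

$$\mathbb E\|\hat\phi-\phi_F\|_*\le C\{n^{-1/2}+(d_0+r^2)/n\}.$$

Let $\hat F$ minimize $\|\phi_G-\hat\phi\|_*$ over $G\in\mathcal F$. Since $\chi_G'=\phi_G'/\phi_G$ and $|\phi_G|\ge\kappa$,

$$\|\chi_{\hat F}-\chi_F\|_*\le C\|\phi_{\hat F}-\phi_F\|_*\le2C\|\hat\phi-\phi_F\|_*.\qquad∎$$
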